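# Prisoner's Dilemma on Regular Graphs without Four-Cycles: Beyond Weak Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Manshadi and Saberi proved that their imitation dynamics favors cooperation on $k$-regular graphs of girth at least 7, when the benefit-to-cost ratio $b/c$ exceeds $k^2/(k-1)$ and the selection strength $\epsilon$ is polynomially small in the number $n$ of players. For large degree, we remove the assumption of weak selection. There is an absolute constant $K_0$ such that, on every connected $k$-regular graph with no 4-cycle and $k\ge K_0$, if $b/c\ge k+K_0$, then for every $\epsilon\in(0,1]$ two cooperators take over with probability at least $2/n+\epsilon(b-kc)/K_0$. For every $k\ge2$, the same bound holds under the original condition on $b/c$, provided $\epsilon\le 1/K_0$ and $n\ge K_0k^2$.

The threshold is sharp up to the additive constant. If $\epsilon kb$ is bounded away from 1 and $k/2\le b/c\le k-O(1)$, the probability is exponentially small in $n$. On the same graphs, for large degree, death-birth updating also has threshold $k\pm O(1)$ when fitness is confined to any fixed bounded range above $1/2$. Short cycles can move the threshold by a constant factor: under the imitation dynamics on rings of large cliques, cooperation can succeed at $b/c=k/2$.

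## 1 Introduction

In the prisoner's dilemma a cooperator pays $c$ to give its partner $b$, and a defector does neither. Cooperation can nevertheless spread on a network whose players imitate successful neighbors, because imitation places cooperators next to one another. Ohtsuki, Hauert, Lieberman and Nowak [13] predicted that on a graph of degree $k$ this happens when $b/c>k$. Their argument assumes weak selection, meaning that payoffs barely affect who is imitated.

Manshadi and Saberi [12] proved a version of this rule. They consider a $k$-regular graph of girth at least 7, with $b/c>k^2/(k-1)$ and selection strength $\epsilon=n^{-4-\gamma}$. They show that a random adjacent pair of cooperators takes over with probability at least $2/n+\Omega(\epsilon/n)$.

Chen [3] found the exact threshold $k(n-2)/(n-2k)$, for $n>2k$, on any fixed regular graph as $\epsilon\to0$. This first-order theory was extended to all initial configurations [6] and all weighted graphs [1]. Under conditions on the graph sequence, Chen also treated $\epsilon=O(1/n)$ [4], and the density process for $1/n\ll\epsilon\ll1$ [5]. Cox, Durrett and Perkins [7] proved the rule on $\mathbb Z^d$, $d\ge3$, for sufficiently small fixed $\epsilon$. All these works treat the dynamics as a small perturbation of the voter model. The results we know for strong selection concern special graphs, such as cycles and lattices [2, 9].

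We show that on regular graphs of large degree with no 4-cycle, *the rule holds without weak selection, up to an additive constant in $b/c$*. The lower bound covers the whole range $0<\epsilon\le1$ of the model in [12], and it stays bounded away from zero as $n\to\infty$. We assume no expansion or symmetry, and the initial configuration is arbitrary. The first-order threshold does not see short cycles, but we show that at strong selection they can change it by a constant factor.

Our small parameter is the inverse degree. We split the configuration into recent sampling noise and a slowly varying remainder. Without 4-cycles, noise spreads over about $k^2$ nodes in two copying steps. This lets us compute the drift of a potential function with an error of order $k^{-2}$, against a main term of order $k^{-1}$.

Several ingredients have precedents. The quadratic part of our potential is a generator form of the random walk identity behind [1, 3, 6]. Adding correctors is the perturbed test function method [11]. Subtracting filtered noise follows Da Prato and Debussche [8], and averaging out fast variables is in the spirit of the replacement lemmas of hydrodynamic limits [10].

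## 2 Problem Definition and Preliminaries

Let $G=(V,E)$ be a connected simple $k$-regular graph with $n$ nodes and $k\ge2$. Let $P$ be its random walk matrix and $\Delta=I-P$. A configuration is $x\in\{0,1\}^V$, where 1 denotes cooperation. Let $N=\sum_i x_i$. Assume $b>0$ and $0\le c\le b$. The payoff vector is $u=kb\,Px-kc\,x$.

At each step a uniformly chosen node $i$ copies a neighbor $j$, according to one of two rules.

**Weak Imitation of Success (WIS)** [12]. Here $k(b+c)<1$ and $0<\epsilon\le1$. Neighbor $j$ is chosen with probability $\frac1k\big(1+\epsilon(u_j-(Pu)_i)\big)$.

**Death-Birth (DB)** [13]. Here $\epsilon>0$, and we assume $\epsilon kc\le1/2$. Neighbor $j$ is chosen with probability proportional to its fitness $1+\epsilon u_j$.

All copying probabilities are positive, so the chain is absorbed at $\vec0$ or $\vec1$. Let $\pi$ be the probability of absorption at $\vec1$. We let each node update at rate one in continuous time, which does not change $\pi$. Put
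$$\beta=\epsilon kb,\qquad \kappa=c/b,\qquad \nu=1/k+\kappa,\qquad m=\epsilon(b-kc)=\beta(1/k-\kappa).$$

**Notation.** Products and functions of vectors are taken coordinatewise. The norm $\|\cdot\|$ is Euclidean, and $e_l$ is a coordinate vector. Define
$$\operatorname{Cov}(a,a')=P(aa')-Pa\cdot Pa',\qquad \operatorname{sd}(a)=\operatorname{Cov}(a,a)^{1/2},\qquad \mathcal E(a)=\langle a,\Delta a\rangle .$$
Then $|\operatorname{Cov}(a,a')|\le \operatorname{sd}(a)\operatorname{sd}(a')$ and $\operatorname{sd}(a)^2\le P(a^2)$. The spectral theorem gives
$$\|\operatorname{sd}(a)\|^2,\ \|\Delta a\|^2\le2\mathcal E(a),\qquad \mathcal E(Pa)\le\mathcal E(a),\qquad \sum_{i,l}(P^j)_{il}(a_i-a_l)^2\le2j\,\mathcal E(a). \tag{1}$$
Since $\operatorname{Cov}(e_l,a)_i=P_{il}(a_l-(Pa)_i)$, we also have
$$\sum_l\|\operatorname{Cov}(e_l,a)\|^2=\|\operatorname{sd}(a)\|^2/k. \tag{2}$$

If $G$ has no 4-cycle, two distinct nodes have at most one common neighbor. Hence $n>k(k-1)$ and $(P^2)_{il}\le k^{-2}$ for $i\ne l$. It follows that
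$$P_{ll}=0,\qquad (P^2)_{ll}=1/k,\qquad (P^j)_{il}\le2/k^2\quad(j\ge3,\ \text{all } i,l). \tag{3}$$
In particular $\|Pe_l\|^2=1/k$ and $\|P^2e_l\|^2\le2/k^2$.

**A common form for the two rules.** Let $\tau=0$ for WIS and $\tau=1$ for DB. Fix a smooth function $W$ on $\mathbb R$ with $W(t)=1/(1+t)$ for $t\ge-3/4$. Set
$$U=P-\kappa I,\qquad B(a,a')=\operatorname{Cov}(a,Ua'),\qquad g(x)=W(\tau\beta PUx)\,B(x,x).$$
Since $\epsilon u=\beta Ux$, an updating node $i$ becomes a cooperator with probability $p_i$, where $p=Px+\beta g$.

We assume $\beta\le\beta_*$, with $\beta_*=1$ for WIS. Constants $C$, and the word "bounded", are uniform in $G,k,\epsilon,b,c$ and the initial configuration. They may depend on $\beta_*$ and on the parameter $\sigma$ of Theorem 3.1.

The vector of flip rates is $r=x+(1-2x)p\in[0,1]^V$. Let $D=\mathcal E(x)$, which is $1/k$ times the number of edges with unequal endpoints. Each neighbor is copied with probability at most $C/k$, so
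$$\|r\|^2\le\sum_l r_l\le CD.$$
Finally,
$$dx=(-\Delta x+\beta g)\,dt+dM,$$
where the $M_l$ are orthogonal martingales. The martingale $M_l$ jumps by $s_l=1-2x_l$ at rate $r_l$.

## 3 Main Theorem

**Theorem 3.1.** *Let $G$ be connected and $k$-regular, with $k\ge2$ and no 4-cycle. Start WIS or DB from any configuration with $N_0$ cooperators. There is a constant $K\ge1$ for which the following hold, with $\mu=|m|/K$.*

*(a) If $b-kc\ge K\epsilon(b+kc)^2$, then*
$$\pi\ge\frac{1-e^{-\mu N_0}}{1-e^{-\mu(1+K\beta)n}}.$$

*(b) If $kc-b\ge K\epsilon(b+kc)^2$, and in the case of WIS also $\beta\le1-\sigma$ for a fixed $\sigma\in(0,1)$, then*
$$\pi\le\frac{e^{\mu(1+K\beta)N_0}-1}{e^{\mu n}-1}.$$

*For WIS, $K$ is absolute in (a) and depends only on $\sigma$ in (b). For DB with $\beta\le\beta_*$, it depends only on $\beta_*$, which is arbitrary.*

Suppose $k\ge8K\beta$. Bounding $b+kc$ by $2\max(b,kc)$ shows that the inequality assumed in (a) holds when
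$$b/c\ge k+8K\beta,$$
and that the first inequality assumed in (b) holds when
$$k/2\le b/c\le k-8K\beta.$$
Across this bounded window, $\pi$ changes from exponentially small in $n$ to bounded away from zero.

**Corollary 3.2.** *There is an absolute constant $K_0$ with the following property. Let $G$ be as in Theorem 3.1, and start WIS from any two cooperators. Then*
$$\pi\ge\frac2n+\frac{\epsilon(b-kc)}{K_0}$$
*in each of these cases:*

*(i) $k\ge K_0$, $b/c\ge k+K_0$, and $\epsilon\in(0,1]$ is arbitrary;*

*(ii) $b/c>k^2/(k-1)$, $\epsilon\le1/K_0$, and $n\ge K_0k^2$.*

Case (ii) contains the main theorem of [12]. Case (i) includes $\epsilon=1$, where every update is based on payoffs.

*Proof.* Take $K_0=64K^2$. We have $(b-kc)/b\ge K_0/(2k)$ in case (i), and $(b-kc)/b>1/k$ in case (ii). Since $(b+kc)^2\le4b/k$, part (a) applies in both cases. In both cases we also have $n\ge16K^2\beta/m$, using $n\ge k^2/2$ in (i).

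Now use $1/(1-e^{-t})\ge1/t+1/2$ and $1-e^{-2\mu}\ge2\mu(1-\mu)$. As $\mu\le\beta/2\le1/2$, we get
$$\pi\ge\frac2n-\frac{4K\beta}n+\frac\mu2\ge\frac2n+\frac\mu4.\qquad\square$$

### Main Proof Ideas

**Separating the noise.** Define two filters, both started from zero, by
$$d\xi=-\xi\,dt+dM,\qquad d\eta=(\xi-\eta)\,dt .$$
The vector $\bar x=x-\xi$ solves $d\bar x=(p-\bar x)dt$, so it stays in $[0,1]^V$. Hence $|\xi|,|\eta|\le1$. Put
$$\varrho=P^2(\xi+\eta),\qquad \zeta=\xi+P\eta-\varrho,\qquad q=x-\zeta,\qquad \mathcal E=\mathcal E(q).$$
Then $|q|\le4$.

Let $\mathcal L$ be the generator of the Markov process $(x,\xi,\eta)$, and let $\partial_l$ denote the change caused by a flip of $l$. We have
$$dY=\mathcal LY\,dt+\sum_l s_l\,\partial_lY\,dM_l,\qquad \mathcal L(YY')=Y\mathcal LY'+Y'\mathcal LY+\sum_lr_l\,\partial_lY\,\partial_lY'.$$
Since $\mathcal L\zeta=-\Delta(\xi+P\eta)$,
$$\mathcal Lq=-\Delta q+\Delta\varrho+\beta g,\qquad \partial_lq=s_lP^2e_l. \tag{4}$$
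So one flip moves $q$ by only $O(1/k)$ in Euclidean norm.

Call a vector *local* if it is built from $\vec1,x,\xi,\eta$ by a bounded number of the following operations:

- linear combination with bounded coefficients;
- multiplication by $P$;
- coordinatewise product;
- coordinatewise application of a fixed smooth function.

Call it *slow* if it is built in this way from $\vec1$ and $q$ alone. A *local functional* is the sum of the coordinates of a local vector. Since $P$ contracts $\ell^1$ and $\ell^\infty$, local vectors have bounded entries and are $C$-Lipschitz in $\ell^1$. In particular, $|\partial_lY|\le C$ for a local functional $Y$.

**Comparing drifts.** For scalar processes, write $Y\precsim Y'$ if, almost surely,
$$\int_0^\infty(Y-Y')\,dt\le\sum_l\int_0^\infty h_l\,dM_l$$
for some predictable $h_l$ with $|h_l|\le C$. Write $Y\simeq Y'$ if this holds in both directions. The relation $\precsim$ is transitive, can be added, and is implied by $Y\le Y'$. The processes we integrate decay exponentially after absorption, as $\xi$ and $\eta$ do. Since the filters vanish at $t=0$ and $t=\infty$,
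$$\mathcal LY\simeq0\quad\text{for every local functional $Y$ that vanishes when }\xi=\eta=0. \tag{5}$$

Call $Y$ *negligible* if, for every $\delta>0$ and both signs,
$$\pm Y\precsim\delta\mathcal E+C_\delta\nu^2D.$$
Here the bound on $h$ may also depend on $\delta$. Write $Y\approx Y'$ if $Y-Y'$ is negligible.

**The potential.** Let
$$A=(I+P)U-(1/k-\kappa)I=(1-\kappa)P+P^2-I/k,\qquad A'=A-\tau PU.$$
The matrix $A$ is nonnegative, with zero diagonal and row sums at most 2. For a fixed smooth function $\psi$, define
$$F=(1+\beta)N+\frac\beta2\langle x,Ax\rangle+\beta^2\sum_i\int_0^{q_i}\psi(t)\,dt,$$
$$\Theta(q)=W(\tau\beta PUq)\big(1+A'q+\beta\psi(q)\big),\qquad J(q)=-\langle\psi(q),\Delta q\rangle+\langle\Theta(q),\operatorname{Cov}(q,Pq)\rangle .$$

**Claim 3.3.** *Fix $\psi$ and $\delta_0>0$, and let $\tilde q$ be $q$ truncated coordinatewise to $[-\delta_0,1+\delta_0]$. With constants depending also on $\psi$ and $\delta_0$, we have $\mathcal E(\tilde q)\approx\mathcal E$ and*
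$$\beta^{-2}(\mathcal LF-mD)\approx J(\tilde q)+\tfrac12(1/k-\kappa)\langle\Theta(\tilde q),r\rangle .$$

The claim is proved in Section 4. Two terms in that proof are as large as $\mathcal E$ pointwise, and become small only after averaging in time. They are handled by the next lemma, proved in Section 5.

**Lemma 3.4.** *For slow $\theta,\theta'$, both $\langle\xi,\operatorname{Cov}(\theta,\theta')\rangle$ and $\langle\Delta\theta',\operatorname{Cov}(\xi,\theta)\rangle$ are negligible.*

The last ingredient is deterministic and is proved in Section 6. From now on, upper signs refer to part (a) of Theorem 3.1 and lower signs to part (b).

**Lemma 3.5.** *In each case of Theorem 3.1 there are $\delta_0>0$ and a smooth $\psi$, nonnegative on $[0,1]$, such that*
$$\Theta(q)\ge0\quad\text{and}\quad\pm J(q)\ge\mathcal E(q)\qquad\text{for all }q\in[-\delta_0,1+\delta_0]^V.$$
*They depend only on the parameters on which $K$ is allowed to depend.*

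*Proof of Theorem 3.1.* The hypothesis says $\pm m\ge K\beta^2\nu^2$. By Claim 3.3 and Lemma 3.5, $\pm\beta^{-2}(\mathcal LF-mD)$ is at least $\mathcal E$ plus a negligible process. Taking $\delta=1$ and $K$ large gives
$$\pm\mathcal LF\succsim(|m|-C\beta^2\nu^2)D\ge|m|D/2 .$$
Since $F$ has bounded jumps, there is a martingale $\mathcal M=\sum_l\int h_l\,dM_l$ with $|h_l|\le C$ such that
$$\pm(F_\infty-F_0)\ge\frac{|m|}2\int_0^\infty D\,dt+\mathcal M_\infty .$$
The process
$$\exp\Big(-\mu\mathcal M_t-\int_0^t\sum_lr_l\big(e^{-\mu s_lh_l}-1+\mu s_lh_l\big)\,dt'\Big)$$
is a nonnegative local martingale. For large $K$, the integrand is at most $C\mu^2D\le\mu|m|D/2$. Fatou's lemma therefore gives
$$\mathbb E\,e^{\mp\mu F_\infty}\le e^{\mp\mu F_0}.$$
When $\xi=\eta=0$ we have $q=x$, and so $N\le F\le(1+K\beta)N$ for large $K$. This applies at $t=0$ and at $t=\infty$. With $F(\vec1)$ denoting the limiting value on absorption at $\vec 1$, the last display reads
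$$1-\pi+\pi e^{\mp\mu F(\vec1)}\le e^{\mp\mu F_0}.$$
Solving for $\pi$ proves both parts. $\square$

## 4 Proof of Claim 3.3

Throughout, $\chi$ and $\chi'$ range over $\{\xi,\eta\}$.

### 4.1 The Size of the Noise

**Lemma 4.1.** *For $j=0,1,2$ we have $\|P^j\chi\|^2\precsim CD/k^j$. With $Z=P(\chi P\chi')$, each of*
$$\|P\chi\|_4^4,\qquad \|Z\|^2,\qquad \sum_lr_l\|\partial_lZ\|^2$$
*is $\precsim CD/k^2$. All these bounds also hold as ordinary inequalities after applying $\mathbb E\int_0^t$ to both sides, for any $t$.*

*Proof.* Let $Y\ge0$ be a local functional that vanishes when $\xi=\eta=0$, and suppose $\mathcal LY\le-Y+R$. Then $Y\precsim R$ by (5), and $\mathbb E\int_0^tY\le\mathbb E\int_0^tR$ by Dynkin's formula. We apply this repeatedly.

By (3),
$$\mathcal L\|P^j\xi\|^2=-2\|P^j\xi\|^2+\sum_lr_l\|P^je_l\|^2\le-2\|P^j\xi\|^2+CD/k^j .$$
The inequality $(t+h)^4-t^4-4t^3h\le C(t^2h^2+h^4)$ gives
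$$\mathcal L\|P\xi\|_4^4\le-4\|P\xi\|_4^4+C\|P\xi\|^2/k+CD/k^3 .$$
Young's inequality gives
$$\mathcal L\|P^j\eta\|^2\le-\|P^j\eta\|^2+\|P^j\xi\|^2,\qquad \mathcal L\|P\eta\|_4^4\le-\|P\eta\|_4^4+\|P\xi\|_4^4.$$

Because $e_l\cdot Pe_l=0$, we have $\mathcal LZ=-2Z+Z^-$, where $Z^-$ is the sum of the terms obtained by replacing one $\eta$ in $Z$ by $\xi$. Also $|\partial_lZ|\le|(P\chi')_l|Pe_l+P^2e_l$. Hence
$$\sum_lr_l\|\partial_lZ\|^2\le2\|P\chi'\|^2/k+CD/k^2,$$
$$\mathcal L\|Z\|^2\le-3\|Z\|^2+\|Z^-\|^2+\sum_lr_l\|\partial_lZ\|^2 .$$
Induction on the number of $\eta$'s finishes the proof. $\square$

We use three classes of vector processes. A vector $a$ is

- *small* if $\|a\|^2$ is negligible;
- *moderate* if $\|a\|^2\precsim C(\mathcal E+\nu^2D)$;
- *thin* if it has bounded entries and both $a^2$ and $\sqrt\nu\,a$ are small.

Each class is closed under sums, under $P$ and $\operatorname{sd}$, and under passing from $a$ to any $a'$ with $|a'|\le C|a|$. Small vectors are moderate, and bounded small vectors are thin. Young's inequality gives two rules, which we use without comment.

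1. If $a$ is small and $a'$ is moderate, then $\|a\|\|a'\|$ is negligible.
2. A thin vector times a thin vector, or times a bounded moderate vector, is small. For the latter, use $a^2a'^2\le C\delta a'^2+a^4/\delta$.

By Lemma 4.1, $P\chi$ is thin and $P^2\chi$, $\varrho$, $\nu\chi$ are small. The vector $\nu r$ is also small. Moreover $\mathcal E\le2D+4\|\zeta\|^2\precsim CD$, so $\nu\mathcal E\le\delta\mathcal E+\nu^2\mathcal E/\delta$ is negligible.

It follows that $\zeta-\xi$ and $P\zeta$ are thin, while $U\zeta-P\xi$ and $PU\zeta$ are small. We have
$$B(\zeta,\zeta)=P(\xi P\xi)+P\big[(\zeta-\xi)P\xi+\zeta(U\zeta-P\xi)\big]-P\zeta\cdot PU\zeta, \tag{6}$$
and the bracket is small. Thus $B(\zeta,\zeta)$ is small. The squared norms of these terms are bounded directly by the quantities in Lemma 4.1, so we also get
$$\mathbb E\int_0^t\big(\|B(\zeta,\zeta)\|^2+\|PU\zeta\|^2+\|\varrho\|^2\big)\le C\nu^2\,\mathbb E\int_0^tD. \tag{7}$$

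By (1), the terms of $B(x,x)$ that contain $q$ are moderate. Hence $B(x,x)$, $g$ and $\mathcal Lq$ are bounded and moderate. Put $\omega=W(\tau\beta PUq)$, which is slow. Since $PU\zeta$ is small,
$$\langle a,g\rangle\approx\langle a\omega,B(x,x)\rangle\quad\text{for every bounded }a. \tag{8}$$

Every slow $\theta$ satisfies
$$\mathcal E(\theta)\le C\mathcal E,\qquad \|\partial_l\theta\|\le C/k,\qquad \mathcal L\theta\ \text{is bounded and moderate}. \tag{9}$$
This follows from (1) and (4) by induction on the construction of $\theta$. Indeed, the induction gives $|\partial_l\theta|\le QP^2e_l$, where $Q$ is a polynomial in $P$ of bounded degree with bounded nonnegative coefficients. So the second-order term in the product rule or chain rule is at most $(C/k)QP^2r$, which is bounded and small.

### 4.2 Pairwise Correlations of the Noise

**Lemma 4.2.** *Let $\theta$ be slow, and let $h,i,j\ge0$ be bounded integers. Suppose either $|\alpha|\le C\nu$, or else $|\alpha|\le C$, $i+j\ge1$ and $h+i+j\ge2$. Then*
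$$\alpha\langle\theta,P^h(P^i\chi\cdot P^j\chi')\rangle\approx\alpha w\sum_lr_l\theta_l(P^{i+j})_{ll}, \tag{10}$$
*where $w=1/2$ if $\chi=\chi'=\xi$, and $w=1/4$ otherwise. Furthermore,*
$$k^{-1}\langle\theta r,P\xi\rangle\approx0. \tag{11}$$

*Proof.* Call a local vector $Z$ *admissible* if it vanishes when $\xi=\eta=0$, it is small, and $\sum_lr_l\|\partial_lZ\|^2$ is negligible. For such $Z$, applying (5) and (9) to $\langle\theta,Z\rangle$ gives
$$\langle\theta,\mathcal LZ\rangle\approx0. \tag{12}$$

Let $Z(a,a')=\alpha P^h(P^ia\cdot P^ja')$, and assume $i\le j$. We check that $Z=Z(\chi,\chi')$ is admissible.

- If $|\alpha|\le C\nu$, then $\|Z\|\le C\nu\|\chi\|$ and $\|\partial_lZ\|\le C\nu$.
- If $j\ge2$, then $\|Z\|\le C\|P^j\chi'\|$ and $\sum_lr_l\|\partial_lZ\|^2\le C\|P^j\chi'\|^2+CD/k^2$.
- If $i=j=1$, both factors are thin, and $\sum_lr_l\|\partial_lZ\|^2\le C(\|P\chi\|^2+\|P\chi'\|^2)/k+CD/k^3$.
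- If $i=0$, $j=1$ and $h\ge1$, use Lemma 4.1.

Now
$$\mathcal LZ(\xi,\xi)=-2Z(\xi,\xi)+\sum_lr_lZ(e_l,e_l),$$
$$\mathcal LZ(\xi,\eta)=-2Z(\xi,\eta)+Z(\xi,\xi),\qquad \mathcal LZ(\eta,\eta)=-2Z(\eta,\eta)+Z(\xi,\eta)+Z(\eta,\xi),$$
and $Z(\eta,\xi)$ behaves like $Z(\xi,\eta)$. By (12), the left side of (10) is $\approx w\sum_lr_l\langle\theta,Z(e_l,e_l)\rangle$.

The vector $Z(e_l,e_l)$ has coordinate sum $\alpha(P^{i+j})_{ll}$, and $|Z(e_l,e_l)|\le C\nu P^{h+i}e_l$. By (1), replacing $\theta$ by the constant $\theta_l$ in the $l$-th term costs at most $C\nu\|r\|\mathcal E^{1/2}$ in total. This is negligible, which proves (10).

For (11), write $r=q+(1-2q)x+(1-2x)(p-q)$ and $p-q=P\zeta-\Delta q+\beta g$. Then
$$r=2q(1-q)+(1-2q)\xi+\text{thin}+\text{moderate}.$$
The last two terms contribute negligibly to (11). So does the first, by (12) with $Z=P\xi/k$. So does the second, by (10) with $\alpha=1/k$ and $i+j=1$. $\square$

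Expand $B(\zeta,\zeta)$ using $\zeta=\xi+P\eta-P^2\xi-P^2\eta$. Every term is covered by (10). By (3), all terms are negligible except those from $P(\xi\cdot P^2\eta)$, $P(P\eta\cdot P\xi)$ and $-\kappa P(\xi^2)$. These have coefficients $1/(4k)$, $1/(4k)$ and $-\kappa/2$. Therefore
$$\langle\theta,B(\zeta,\zeta)\rangle\approx\tfrac12(1/k-\kappa)\langle\theta,r\rangle. \tag{13}$$

### 4.3 Correlations between the Noise and the Drift

**Lemma 4.3.** *Let $y=\theta P\chi$ with $\theta$ slow. Then $Py$ is small, $\langle y,g\rangle\approx0$, and $\langle y,\Delta q\rangle\approx0$.*

*Proof.* The vector $y$ is thin, and $Py=P\theta\cdot P^2\chi+\operatorname{Cov}(\theta,P\chi)$ is small. By (9),
$$\partial_ly=\mathbf 1_{\chi=\xi}\,s_l\theta Pe_l+o_l,\qquad \|o_l\|\le C/k .$$
In particular $\|\partial_ly\|\le Ck^{-1/2}$. Also $\|\partial_ly\|_1\le C$, since $y$ is local.

Let $y^-=\theta P\xi$ if $\chi=\eta$, and $y^-=0$ if $\chi=\xi$. The product rule gives
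$$|\mathcal Ly+y-y^-|\le|\mathcal L\theta||P\chi|+CPr/k,$$
and the right side is small. So for a moderate local vector $Z$, (5) yields
$$\langle y-y^-,Z\rangle\approx\langle y,\mathcal LZ\rangle+S(Z),\qquad S(Z)=\sum_lr_l\langle\partial_ly,\partial_lZ\rangle .$$
To prove $\langle y,Z\rangle\approx0$, it therefore suffices to show that $S(Z)\approx0$ and that $\langle y,\mathcal LZ\rangle\approx-j\langle y,Z\rangle$ for some fixed $j\ge0$. One treats $\chi=\xi$ first, which disposes of $y^-$ when $\chi=\eta$. We use this argument three times.

*Step 1: $Z_1=P(\xi P\xi)$.* Here $\mathcal LZ_1=-2Z_1$ and
$$\partial_lZ_1=s_l\big[(P\xi)_lPe_l+P(\xi Pe_l)\big].$$
The contribution of $o_l$ to $S(Z_1)$ is negligible by Lemma 4.1. The rest is present only when $\chi=\xi$, and equals
$$k^{-1}\langle rP\theta,P\xi\rangle+O\Big(\sum_lr_l(P^3)_{ll}\Big).$$
This is negligible by (11) and (3). So $\langle y,Z_1\rangle\approx0$.

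*Step 2: $Z_2=\operatorname{Cov}(\xi,Pq)$.* Here
$$\mathcal LZ_2=-Z_2+\operatorname{Cov}(\xi,P\mathcal Lq)+\sum_lr_l\operatorname{Cov}(e_l,P^3e_l).$$
The last sum has $\ell^1$ norm at most $CD/k^2$, by (3). For the middle term,
$$\langle y,\operatorname{Cov}(\xi,P\mathcal Lq)\rangle=\langle P\mathcal Lq,\ \xi Py-P(yP\xi)\rangle,$$
which pairs a moderate vector with a small one.

By (3), $\partial_lZ_2$ differs from $s_l\operatorname{Cov}(e_l,Pq)$ by at most $C/k^2$ in each coordinate. Then (2) gives
$$|S(Z_2)|\le Ck^{-1}\|r\|\,\|\operatorname{sd}(Pq)\|+CD/k^2,$$
which is negligible. So $\langle y,Z_2\rangle\approx0$.

*Step 3: the pairing with $g$.* Write
$$B(x,x)=B(\zeta,\zeta)+Z_2+\operatorname{Cov}(\zeta-\xi,Pq)-\kappa\operatorname{Cov}(\zeta,q)+\operatorname{Cov}(q,U\zeta+Uq).$$
The first term pairs negligibly with $y$, by (6), Step 1, and the smallness of $Py$ and $yP\zeta$. The second is covered by Step 2. Each of the others, multiplied by $|y|$, is dominated by a small vector times $\operatorname{sd}(Pq)$ or $\operatorname{sd}(q)$. Hence $\langle y,B(x,x)\rangle\approx0$ for every slow $\theta$. Replacing $\theta$ by $\theta\omega$ and using (8) gives $\langle y,g\rangle\approx0$.

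*Step 4: $Z_3=\Delta q$.* By (4),
$$\mathcal LZ_3=-Z_3+\Delta\varrho+\beta g-P\mathcal Lq .$$
We have $\langle y,\Delta\varrho\rangle\approx0$ by (10) with $i+j\ge3$. The term with $g$ is covered by Step 3, and $\langle Py,\mathcal Lq\rangle\approx0$. Finally, $\partial_lZ_3=s_l(P^2-P^3)e_l$, so $|S(Z_3)|\le CD/k^2$ by (3). $\square$

### 4.4 The Drift of the Potential

We first show that, for slow $\theta$,
$$\langle\theta,B(x,x)\rangle\approx\langle\theta,\operatorname{Cov}(q,Pq)\rangle+\tfrac12(1/k-\kappa)\langle\theta,r\rangle. \tag{14}$$
Since $\kappa\mathcal E$ is negligible, $B(q,q)$ gives the first term. By (13), $B(\zeta,\zeta)$ gives the second. Up to negligible errors, the remaining terms are the pairings of $\theta$ with
$$\operatorname{Cov}(P\xi,q),\qquad \operatorname{Cov}(P\eta,Pq),\qquad \operatorname{Cov}(\xi,Pq).$$
To each we apply the identity
$$\langle\theta,\operatorname{Cov}(a,a')\rangle=\langle aP\theta,(I-P^2)a'\rangle-\langle a,\operatorname{Cov}(\theta,Pa')\rangle .$$

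Suppose $a=P\chi$ and $a'\in\{q,Pq\}$. Then $(I-P^2)a'$ is either $\Delta q+P\Delta q$ or $P$ applied to a moderate vector. So the first term is negligible by Lemma 4.3. The second is negligible because $|a|\operatorname{sd}(\theta)$ is small.

Suppose $a=\xi$ and $a'=Pq$. The second term is negligible by Lemma 3.4. The first equals
$$\langle P\xi\cdot P^2\theta,(I-P^2)q\rangle+\langle\operatorname{Cov}(\xi,P\theta),\Delta(q+Pq)\rangle,$$
which is negligible by Lemmas 4.3 and 3.4. This proves (14).

We have $\mathcal LN=\beta\langle\vec1,g\rangle$ and $\langle\vec1,B(x,x)\rangle=\langle x,(I-P^2)Ux\rangle$. Since $A$ has zero diagonal,
$$\mathcal L\tfrac12\langle x,Ax\rangle=\langle Ax,-\Delta x+\beta g\rangle=-\langle\vec1,B(x,x)\rangle+(1/k-\kappa)D+\beta\langle Ax,g\rangle .$$
Also $g-B(x,x)=-\tau\beta(PUx)g$. Together with (4) and Taylor's formula, these give
$$\beta^{-2}(\mathcal LF-mD)=\langle\vec1+A'x+\beta\psi(q),g\rangle-\langle\psi(q),\Delta q\rangle+\langle\Delta\psi(q),\varrho\rangle+O(D/k^2). \tag{15}$$
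The last two terms are negligible. Since $A'\zeta-P\xi$ is small, Lemma 4.3 lets us replace $A'x$ by $A'q$. By (8) and (14), the right side of (15) is then
$$\approx J(q)+\tfrac12(1/k-\kappa)\langle\Theta(q),r\rangle.$$

It remains to truncate $q$. We have $q=\bar x-(\zeta-\xi)$ with $\bar x\in[0,1]^V$, so
$$\|q-\tilde q\|_1\le\delta_0^{-3}\|\zeta-\xi\|_4^4.$$
This is negligible because $\zeta-\xi$ is thin. The functions $J$, $\mathcal E(\cdot)$ and $\langle\Theta(\cdot),r\rangle$ are $C$-Lipschitz in $\ell^1$ on $[-4,4]^V$. The claim follows. $\square$

## 5 Proof of Lemma 3.4

From Section 4 we use only Subsection 4.1. The idea is that, over a long but bounded time, $\xi$ forgets its past while $q$ remains predictable.

Fix $T\ge1$. For a time $t$, put $t_0=(t-T)^+$, and let $\hat{\mathbb E}$ denote conditional expectation given the history up to $t_0$.

### 5.1 Conditioning on the Past

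Let $Y$ be a local functional that vanishes at the two states with $x\in\{\vec0,\vec1\}$ and $\xi=\eta=0$. We show that, as processes in $t$ and with constants depending on $T$,
$$\hat{\mathbb E}Y(t)\simeq Y(t),\qquad \hat{\mathbb E}\int_{t_0}^tY(v)\,dv\simeq TY(t). \tag{16}$$

Let $(\mathcal S_v)$ be the semigroup of $(x,\xi,\eta)$. Couple two copies of the process with the same update times, using a common uniform variable at each update to compare with $p_i$. The map $x\mapsto p$ is $C$-Lipschitz in $\ell^1$, and $\bar x,\eta$ solve linear equations driven by $p$ and $x$. So the expected $\ell^1$ distance between the copies grows by a factor of at most $Ce^{Cv}$ in time $v$. Hence $|\partial_l\mathcal S_vY|\le Ce^{Cv}$.

Writing the martingale of conditional expectations of $Y(t)$ as the compensated sum of its jumps gives
$$Y(t)-\hat{\mathbb E}Y(t)=\sum_l\int_{t_0}^ts_l\,\partial_l\mathcal S_{t-v}Y\,dM_l(v).$$
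Integrate over $t$. Fubini's theorem applies pathwise, because $M$ has finite total variation. The resulting integrand is $h_l=s_l\int_0^T\partial_l\mathcal S_vY\,dv$, which is bounded. This proves the first relation in (16), uniformly over all lags up to $T$. Integrating it over the lag gives the second.

### 5.2 Predicting the Slow Part

Let $H=\nu^2D+\nu\|\operatorname{sd}(Ux)\|^2$. This local functional is negligible, because $U\zeta$ is thin and $\nu\mathcal E$ is negligible.

On $[t_0,t]$, let a hat denote conditional expectation under $\hat{\mathbb E}$, and let a superscript $\circ$ denote the deviation from it. We prove that
$$\hat{\mathbb E}\|q^\circ(t)\|^2\le C_T\,\hat{\mathbb E}\int_{t_0}^tH. \tag{17}$$

By linearity, $\xi^\circ$ and $\eta^\circ$ are the filters restarted from zero at $t_0$. By the Markov property, (7) applies to $\zeta^\circ$ and $\varrho^\circ$. Moreover,
$$\zeta^\circ(v)=\int_{t_0}^v\Pi(v-v')\,dM(v'),\qquad \Pi(v)=e^{-v}\big(I-P^2+v(P-P^2)\big).$$
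So for any matrix $R$ determined at time $t_0$,
$$\hat{\mathbb E}\|R\zeta^\circ(v)\|^2=\hat{\mathbb E}\int_{t_0}^v\sum_lr_l(v')\|R\,\Pi(v-v')e_l\|^2\,dv'.$$

First take $R=B(\hat x(v),\cdot)$. Since $|Ra|\le P|Ua|$, (3) gives $\|R\Pi e_l\|\le C\nu$. Therefore
$$\hat{\mathbb E}\|B(\hat x,\zeta^\circ)(v)\|^2\le C\nu^2\,\hat{\mathbb E}\int_{t_0}^vD.$$
Next take $R=B(\cdot,\hat x(v))$. Use $r_l\le1$, the bounded operator norm of $\Pi$, identity (2), and Jensen's inequality. They give
$$\hat{\mathbb E}\|B(\zeta^\circ,\hat x)(v)\|^2\le CT\sum_l\|Re_l\|^2\le\frac{CT}k\,\hat{\mathbb E}\|\operatorname{sd}(Ux(v))\|^2 .$$

We have $x-\hat x=\zeta^\circ+q^\circ$, and all these vectors are bounded. Hence
$$\|g(x)-g(\hat x)\|\le C\big(\|B(\hat x,\zeta^\circ)\|+\|B(\zeta^\circ,\hat x)\|+\|B(\zeta^\circ,\zeta^\circ)\|+\|PU\zeta^\circ\|+\|q^\circ\|\big).$$
Also $\hat{\mathbb E}\|g^\circ\|^2\le\hat{\mathbb E}\|g(x)-g(\hat x)\|^2$. By (4),
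$$dq^\circ=(-\Delta q^\circ+\Delta\varrho^\circ+\beta g^\circ)\,dv+P^2dM,\qquad q^\circ(t_0)=0.$$
Combining these estimates with (3) and (7), we obtain
$$\hat{\mathbb E}\|q^\circ(v)\|^2\le C\int_{t_0}^v\hat{\mathbb E}\|q^\circ\|^2+C_T\,\hat{\mathbb E}\int_{t_0}^vH.$$
Gronwall's inequality proves (17).

### 5.3 Completing the Proof

Each expression in the lemma has the form $Y=\langle\xi,\Gamma(q)\rangle$. The vector $\Gamma$ is bilinear in $(\theta,\theta')$, with $\ell^1$ norm at most $C\mathcal E(\theta)^{1/2}\mathcal E(\theta')^{1/2}$. For the second expression this follows by duality, since
$$|\langle\Delta\theta',\operatorname{Cov}(a,\theta)\rangle|\le\|a\|_\infty\|\Delta\theta'\|\,\|\operatorname{sd}(\theta)\|.$$
Slow vectors are $C$-Lipschitz functions of $q\in[-4,4]^V$ in Euclidean norm. Therefore
$$\|\Gamma(q)-\Gamma(\hat q)\|_1\le C\|q^\circ\|\big(\mathcal E^{1/2}+\|q^\circ\|\big),\qquad \|\Gamma(\hat q)\|_1\le C\mathcal E(\hat q)\le C\,\hat{\mathbb E}\mathcal E .$$
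Also $|\hat\xi(t)|\le e^{-T}$; for $t<T$ it is zero. By (17),
$$|\hat{\mathbb E}Y(t)|\le(Ce^{-T}+\delta)\,\hat{\mathbb E}\mathcal E(t)+C_{\delta,T}\,\hat{\mathbb E}\int_{t_0}^tH .$$
Choose $T$ with $Ce^{-T}\le\delta$. Applying (16) to $Y$, $\mathcal E$ and $H$ gives $\pm Y\precsim2\delta\mathcal E+C_\delta H$. Since $H$ is negligible, so is $Y$. $\square$

## 6 Proof of Lemma 3.5

We always take $\delta_0\le1/10$. We have
$$A'=(1-\kappa+\tau\kappa)P+(1-\tau)P^2-I/k,$$
so $0\le1+A'q\le4$ on the cube in question.

**WIS, part (a).** Take $\delta_0=1/10$ and $\psi(t)=11-10t$. Then $0\le\Theta\le16$. Coordinatewise,
$$\operatorname{Cov}(q,Pq)=\operatorname{sd}(q)^2-\operatorname{Cov}(q,\Delta q)\ge-\tfrac14\operatorname{sd}(\Delta q)^2 .$$
By (1), $J(q)\ge10\mathcal E(q)-4\|\Delta q\|^2\ge2\mathcal E(q)$.

**The other cases.** With $\omega=W(\tau\beta PUq)$, put
$$a_{ij}=\beta\omega_i\big((Pq)_j-(P^2q)_i\big).$$
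We first check that $a_{ij}\ge-\rho$ for a constant $\rho\in[1/2,1)$.

For WIS in part (b), take $\delta_0=\sigma/10$. Then $|a_{ij}|\le(1-\sigma)(1+2\delta_0)\le1-\sigma/2$.

For DB, take $\delta_0=1/(10\max(1,\beta_*))$. Since $\beta\kappa\le1/2$, we have $\beta PUq\ge-3/4$, and
$$1+a_{ij}=\frac{1+\beta(Pq)_j-\beta\kappa(Pq)_i}{1+\beta(PUq)_i}.$$
The numerator and denominator both lie in $[1/4,\,2+2\beta_*]$, which gives the required $\rho$.

In both cases $0<\omega\le4$, and Jensen's inequality gives
$$\sum_jP_{ij}a_{ij}^2\le C\sum_{j,l}P_{ij}P_{jl}(q_l-q_i)^2. \tag{18}$$

Take $\psi(t)=\Lambda\lambda e^{\mp\lambda t}$, with positive $\lambda$ and $\Lambda$ to be chosen. Then $\Theta\ge0$. Put $f=\mp\lambda q$ and $d_{ij}=f_j-f_i$. The part of $J$ that does not involve $\psi$ is at most $C\mathcal E(q)$ in absolute value. So
$$\pm J(q)\ge-C\mathcal E(q)-\Lambda\sum_{i,j}P_{ij}e^{f_i}d_{ij}(1+a_{ij}). \tag{19}$$

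Let $\phi(t)=e^t-1-t$ and $\mathcal D=\sum_{i,j}P_{ij}e^{f_i}\phi(d_{ij})$. By the symmetry of $P$,
$$\sum_{i,j}P_{ij}e^{f_i}d_{ij}=-\mathcal D.$$
For $v\ge-1$, convex duality gives
$$tv\le\phi(t)+(1+v)\log(1+v)-v\le\phi(t)+v^2.$$
Apply this with $v=a_{ij}/\rho$ and use (18). The sum in (19) is then at most
$$-(1-\rho)\mathcal D+C\sum_{i,j,l}P_{ij}P_{jl}e^{f_i}(q_l-q_i)^2, \tag{20}$$
where $C$ does not depend on $\lambda$.

We claim that for every $\delta>0$ and all sufficiently large $\lambda$,
$$(q_l-q_i)^2\le\delta\big[\phi(d_{ij})+e^{d_{ij}}\phi(d_{jl})\big]. \tag{21}$$
The left side is at most 4, so we need only consider the set
$$\{(t,t'):\phi(t)+e^t\phi(t')\le4/\delta\}.$$
This set is compact, and on it $\phi(t)+e^t\phi(t')\ge(t^2+t'^2)/C_\delta$. The left side of (21) equals $(d_{ij}+d_{jl})^2/\lambda^2$, so (21) holds once $\lambda^2\ge2C_\delta/\delta$.

By (21), the second term of (20) is at most $2C\delta\mathcal D$. Choose $\delta$, and then $\lambda$, so that (20) is at most $-(1-\rho)\mathcal D/2$. Since $q$ is bounded, $\mathcal D\ge\mathcal E(q)/C_\lambda$. Taking $\Lambda$ large in (19) gives $\pm J(q)\ge\mathcal E(q)$. $\square$

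## 7 WIS on Graphs with Short Cycles

Consider WIS with
$$\epsilon=1,\qquad b=0.9/k,\qquad b/c=k/2 .$$
For large $k$, Theorem 3.1(b) shows that on graphs with no 4-cycle a bounded number of cooperators take over with exponentially small probability. This conclusion fails on general regular graphs.

Take $L\ge3$ cliques on $k+1$ nodes, called *islands*. Delete one edge $a_ta_t'$ from island $t$, and add *bridges* $a_t'a_{t+1}$ cyclically. The resulting graph $G_{k,L}$ is connected and $k$-regular.

**Proposition 7.1.** *For every sufficiently large $k$ there is $\pi_0(k)>0$ such that WIS on $G_{k,L}$, with the parameters above, has $\pi\ge\pi_0(k)$ for every $L$ and every initial configuration containing a cooperator.*

*Proof.* Consider an island with $z$ cooperators. Put $j=\min(z,k+1-z)$ and $v=z(k+1-z)/k$, so that $j/2\le v\le j$. Call the island *mixed* if $j\ge1$.

In an isolated clique, $p=Px-(2.7/k)Px(1-Px)$. The rates at which $z$ increases and decreases would therefore be
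$$v\Big(1-\frac{2.7}k\cdot\frac{k-z}k\Big)\qquad\text{and}\qquad v\Big(1+\frac{2.7}k\cdot\frac{z-1}k\Big).$$
The rewiring changes $p_i$ by $O(1/k)$ at two nodes and by $O(1/k^2)$ at the others. So the true rates of a mixed island satisfy
$$\lambda^\pm=v\big(1+O(1/k)\big),\qquad \lambda^+-\lambda^-=-2.7v/k+O(1/k).$$

Define
$$\varphi_0(z)=\frac{k^2}{2.8}\big(e^{2.8z/k}-1\big),\qquad \varphi_1(z)=\log\frac{(1+z)(k+2-z)}{k+2},\qquad \varphi=\varphi_0-R\varphi_1 .$$
On a mixed island, Taylor's formula gives $\mathcal L\varphi_0\ge0.1v-C$. The first differences of $\varphi_1$ are $O(1/j)$, and its second difference is at most $-(1+j)^{-2}$. Hence, for large $k$,
$$\mathcal L\varphi\ge\frac j{20}+\frac R{16j}-C-\frac{CR}k .$$
Choose an absolute constant $R$, and then $k$ large, so that this is at least 100 for all $j\ge1$. For large $k$, the function $\varphi$ is increasing, with
$$\varphi(0)=0,\qquad \varphi(1)=k+O(1),\qquad \varphi(k+1)-\varphi(k)=ke^{2.8}+O(1).$$

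Let $\Phi$ be the sum of $\varphi$ over the islands. An island that is not mixed can change only by copying across a bridge. An all-defector island contributes nonnegatively to $\mathcal L\Phi$. An all-cooperator island loses at most $2e^{2.8}+o(1)<34$ per bridge. A mixed island can therefore pay for the losses across both of its bridges, with 32 to spare.

Across a bridge from an all-cooperator island to an all-defector island, cooperation is copied at rate $(1.9+o(1))/k$ and defection at rate $(0.1+o(1))/k$. The net contribution is
$$1.9-0.1e^{2.8}+o(1)>0.2 .$$

Let $Y$ be the number of mixed islands plus the number of bridges of this last kind. We have shown that $\mathcal L\Phi\ge0.2\,Y$. The total flip rate is at most $C(k)Y$, and the jumps of $\Phi$ are at most $C(k)$. Hence $e^{-\mu'\Phi}$ is a supermartingale for some $\mu'=\mu'(k)>0$. Optional stopping gives $\pi\ge1-e^{-\mu'\varphi(1)}$. $\square$

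As $L\to\infty$, the weak-selection threshold of these graphs tends to $k$ [3]. The proposition thus describes an effect of short cycles that the first-order theory does not detect.

## 8 Discussion

### 8.1 Relation to Weak Selection

Fitness in [13] is $1-w+wu_j$, which is our DB rule with $\epsilon=w/(1-w)$. The parameter $\beta$ is the relative gain in fitness of a defector whose neighbors all switch to cooperation. For DB, Theorem 3.1 allows this gain to be any fixed number, provided the degree is large enough.

The first-order term in the drift of $F$ is $mD$, which is of order at most $\beta D/k$ near the threshold. Bounding the second-order term by $C\beta^2D$ would therefore require $\beta=O(1/k)$. Claim 3.3 and Lemma 3.5 reduce its adverse part to $C\beta^2\nu^2D$. This gain of order $k^2$ is what permits strong selection.

### 8.2 The Constant $K$ in Theorem 3.1

We have not computed $K$. When $\beta$ is close to 1, the WIS result is informative only for degrees above an absolute constant. For smaller degrees it requires $\epsilon b$ to be small.

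Two questions remain open. We do not know whether the exact condition $b/c>k^2/(k-1)$ of [12] suffices for all $\epsilon\le1$. Also, Proposition 7.1 shows that part (b) needs a restriction on short cycles, but we do not know whether part (a) does.
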